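\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Coarse correlated equilibrium implementation:\\ The reach and the limits of no-regret learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With lotteries and transfers, Maskin monotonicity characterizes implementation by finite mechanisms in both Nash and correlated equilibrium. Standard no-regret learning, however, guarantees only coarse correlated equilibrium. We study exact implementation in coarse correlated equilibrium by finite mechanisms, with finitely many states and quasilinear utility. We prove a revelation principle for this problem and use it to show that Maskin monotonicity is not sufficient, however many agents there are. For every number of agents from two upward, a Maskin-monotonic veto rule on three alternatives cannot be implemented. We then give a mechanism for six or more agents which implements every social choice function satisfying Maskin monotonicity*, the condition for rationalizable implementation. With six or more agents it also implements every Maskin-monotonic social choice function when at least one agent has one-dimensional types. In this mechanism, the number of periods with a wrong outcome is at most a constant times the agents' total positive regret, whatever learning rules they use.
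\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A designer who cannot count on agents to compute equilibria may hope that they will learn their way to the right outcome. \citet{BCS} pursue this idea in environments with lotteries and transfers. They show that the monotonicity condition of \citet{Maskin}, which characterizes mixed Nash implementation by finite mechanisms \citep{CKSX22}, also characterizes implementation in correlated equilibrium. Their result therefore covers every learning procedure that approaches the set of correlated equilibria.

Many of the simplest procedures carry no such guarantee. Multiplicative weights and unconditional regret matching ensure only that an agent does about as well as his best constant message in hindsight. The second of these is the rule used in the simulations of \citet{BCS}. When all agents have this no-regret property, play approaches the larger set of \emph{coarse} correlated equilibria. A designer who assumes the no-regret property and nothing more must get all of these equilibria right. Is Maskin monotonicity still enough?

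We show that it is not. For every number of agents $I\geq2$, we give a finite product domain with three alternatives and consider the following rule: keep the status quo unless some agent ranks it last, and otherwise toss a coin between the other two alternatives. On our domain this rule is Maskin monotonic. Yet every finite mechanism has, in some state, a coarse correlated equilibrium which selects a wrong lottery with positive probability (Theorem~\ref{thm:no}). This remains so if arbitrary transfers are allowed in equilibrium. The proof rests on a revelation principle (Theorem~\ref{thm:rev}): for this solution concept, \emph{full} implementation never requires an agent to report more than a state.

The failure needs a particular nonconvexity in the preferences of every agent. With six or more agents, we show that it is enough to rule it out for one of them (Theorem~\ref{thm:yes}). Maskin monotonicity is then necessary and sufficient whenever one agent has one-dimensional types, as in single-object auctions and binary public projects. The other agents' preferences are unrestricted. We also locate coarse correlated implementation among the standard notions. With six or more agents and finite mechanisms, the classes of implementable social choice functions satisfy
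\[
\text{rationalizable}\ \subsetneq\ \text{coarse correlated}\ \subsetneq\ \text{correlated}\ =\ \text{mixed Nash}.
\]
The first inclusion cannot be read off from the solution concepts, since coarse correlated equilibria may use strictly dominated strategies \citep{VZ}.

\section{Mechanism and Proof of Implementation}

\subsection{Environment}

There are $I\geq2$ agents, a set $A$ of alternatives and a finite set of states $\Theta\subseteq\prod_i\Theta_i$. An allocation in $X=\Delta(A)\times\mathbb R^I$ consists of a countably supported lottery and a transfer to each agent. We identify a type $\theta_i$ with a bounded utility function on $A$, and write $\theta_i\cdot p$ for its expectation under the lottery $p$. This notation extends bilinearly to differences of types and of lotteries. Utility from $(p,t)\in X$ is $\theta_i\cdot p+t_i$. We assume that two distinct types of an agent never differ by a constant.\footnote{\citet{BCS} make the stronger assumption that distinct types order lotteries differently and that no type is completely indifferent. All our examples satisfy it.} The $k$-th coordinate of a state is called its \emph{$k$-type}.

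A social choice function (SCF) is a map $f:\Theta\to X$. We write $\ell(\theta)$ for the lottery in $f(\theta)$. If $f$ is constant on a set $K$ of states, we write $f(K)$ and $\ell(K)$.

\subsection{Implementation}

A finite mechanism has finite message sets $M_i$, an outcome function $g:M\to X$ and additional transfers $\tau_i:M\to\mathbb R$. Let $p(m)$ be the lottery in $g(m)$, and let $T_i(m)$ be the total transfer to $i$ from $g$ and $\tau_i$. In state $\theta$, agent $i$ receives
\[
U_i^\theta(m)=\theta_i\cdot p(m)+T_i(m).
\]
A distribution $\sigma\in\Delta(M)$ is a \emph{coarse correlated equilibrium} (CCE) at $\theta$ if
\[
\sum_m\sigma(m)\left[U_i^\theta(m_i',m_{-i})-U_i^\theta(m)\right]\leq0\qquad\text{for all $i$ and all }m_i'\in M_i .
\]
Call $m$ \emph{correct} at $\theta$ if $g(m)=f(\theta)$ and $\tau_i(m)=0$ for all $i$, and \emph{wrong} otherwise.

\begin{definition}\label{def:impl}
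An SCF is \textbf{implementable in CCE} if there is a finite mechanism in which, at every state, every CCE is supported on correct profiles.
\end{definition}

Along a sequence of play $m^1,m^2,\dots$ at $\theta$, the regret of agent $i$ after $n$ periods is
\[
\mathrm{Reg}_i^n=\max_{m_i'}\sum_{t=1}^n\left[U_i^\theta(m_i',m^t_{-i})-U_i^\theta(m^t)\right].
\]
The sequence has \emph{no regret} if $\limsup_n\mathrm{Reg}_i^n/n\leq0$ for all $i$. The limit points of the empirical distributions of such sequences are exactly the CCE. Definition~\ref{def:impl} thus says that the frequency of wrong profiles vanishes along every no-regret sequence.

\subsection{Maskin Monotonicity}

Let $f$ be constant on a set $K$ of states. Agent $i$ \emph{can challenge $K$ at $\theta$} if some allocation is strictly better than $f(K)$ for type $\theta_i$ and weakly worse than $f(K)$ for every type $c_i$ with $c\in K$. Equivalently, there is a \emph{test lottery} $p$ with
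\begin{equation}\label{eq:test}
(\theta_i-c_i)\cdot(p-\ell(K))>0\qquad\text{for all }c\in K .
\end{equation}
Indeed, subtracting the preference inequalities gives \eqref{eq:test}. Conversely, given \eqref{eq:test}, offer $p$ and add $\min_{c\in K}c_i\cdot(\ell(K)-p)$ to the transfer of $i$ in $f(K)$. We write $c$ for the singleton $\{c\}$.

A \emph{$j$-line} of a set $C$ of states is a maximal subset of $C$ whose elements agree in every coordinate other than $j$.

\begin{definition}
An SCF $f$ satisfies \textbf{Maskin monotonicity} if, whenever $f(c)\neq f(\theta)$, some agent can challenge $c$ at $\theta$.

It satisfies \textbf{Maskin monotonicity*} if $\Theta$ can be partitioned into cells on which $f$ is constant so that, for every cell $C$ and every $\theta\notin C$, some agent can challenge $C$ at $\theta$.

It satisfies \textbf{line monotonicity} if there are an agent $j$ and a partition into cells on which $f$ is constant so that, for every cell $C$, every $j$-line $L$ of $C$ and every $\theta\notin C$, some agent can challenge $L$ at $\theta$.
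\end{definition}

The second condition is due to \citet{BMT}. It implies the third, which implies the first.

\subsection{Main Results}

A mechanism is \emph{direct} if $M_i=\Theta$ for all $i$. We then write $m_{i,k}$ for the $k$-type of the report $m_i$. Given weights $\lambda_i^\theta\geq0$, define the weighted gain from switching to the truth by
\[
R_\theta(m)=\sum_i\lambda_i^\theta\left[U_i^\theta(\theta,m_{-i})-U_i^\theta(m)\right].
\]

\begin{theorem}\label{thm:rev}
An SCF is implementable in CCE if and only if there are a direct mechanism and weights $\lambda_i^\theta\geq0$ such that, for all $\theta$ and $m$,
\begin{equation}\label{eq:cert}
R_\theta(m)\geq0,\quad\text{with strict inequality if $m$ is wrong at $\theta$.}
\end{equation}
Any such direct mechanism implements the SCF. It can be chosen so that unanimous truth-telling is a Nash equilibrium in every state.
\end{theorem}

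The proof is in the Appendix. It applies unchanged if ``correct'' is weakened to mean only $p(m)=\ell(\theta)$.

\begin{theorem}\label{thm:no}
For every $I\geq2$, there is a Maskin-monotonic SCF on a finite product domain with three alternatives that is not implementable in CCE. Moreover, every finite mechanism has, at some state $\theta$, a CCE under which $p(m)\neq\ell(\theta)$ with positive probability.
\end{theorem}

\begin{theorem}\label{thm:yes}
If $I\geq6$, every line-monotonic SCF is implementable in CCE. In particular, so is every SCF satisfying Maskin monotonicity*.
\end{theorem}

Agent $j$ has \emph{one-dimensional types} if there are functions $w_0,w$ on $A$ and numbers $\omega(\theta_j)$ such that each $\theta_j$ equals $w_0+\omega(\theta_j)w$ up to an additive constant.

\begin{corollary}\label{cor}
Let $I\geq6$, and suppose that one of the following holds.
\begin{enumerate}
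\item[(a)] Some agent has one-dimensional types. This is automatic if $|A|=2$.
\item[(b)] Some agent's type is determined by the types of the others. This is automatic if $I\geq|\Theta|$.
\end{enumerate}
Then an SCF is implementable in CCE if and only if it is Maskin monotonic.
\end{corollary}

We prove Theorem~\ref{thm:yes} and Corollary~\ref{cor} in this section, and Theorem~\ref{thm:no} in Section~\ref{sec:veto}.

\subsection{The Mechanism}

Let $I\geq6$, fix a partition witnessing line monotonicity, and relabel the agents so that $j=I$. A list of states is \emph{concordant} if all its entries lie in one cell, and \emph{discordant} otherwise.

The mechanism is direct. It draws a committee of four agents at random and chooses a lottery from their reports. The transfers then allow us to check \eqref{eq:cert} only on average over all rearrangements of five states, namely the true state and four reports.

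\subsubsection{Test Lotteries and Dictator Lotteries}

Choose a finite set $B$ of lotteries containing the following: every $\ell(\theta)$; a test lottery for every $(i,K,\theta)$ such that $i$ can challenge $K$ at $\theta$; and, for any two distinct types of an agent, two lotteries on which their difference takes different values. All lotteries below lie in the simplex $Y=\Delta(B)$. Let $y^\circ$ be its center. The \emph{depth} of $y\in Y$ is $|B|\min_{p\in B}y(p)$, the largest weight with which $y^\circ$ can appear in a mixture equal to $y$.

For distinct types $t,r$ of an agent, let $\pi(t,r)$ maximize $(t-r)\cdot y$ over $Y$. The center is not a maximizer. Hence, for $\eta\geq0$,
\begin{equation}\label{eq:depth}
\operatorname{depth}(y)>\eta\quad\Longrightarrow\quad(t-r)\cdot y<(t-r)\cdot\left[(1-\eta)\pi(t,r)+\eta y^\circ\right].
\end{equation}
For a cell $C$, define the \emph{gap}
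\[
G_C(t,r)=\max_{y\in Y}\,(t-r)\cdot(y-\ell(C))\geq0 .
\]
Agent $i$ can challenge $c\in C$ at $\theta$ exactly when $G_C(\theta_i,c_i)>0$.

For sufficiently small $\gamma\in(0,1/2]$, we can make the following choices.
\begin{itemize}
\item If $G_C(t,r)=0$, let $x_C(t,r)=\ell(C)$. Otherwise let $x_C(t,r)=\pi(t,r)$.
\item Let $c\in C$ and $\theta\notin C$. If agent $I$ can challenge the $I$-line of $C$ through $c$ at $\theta$, let $x^*(c,\theta)$ be a test lottery for that line with depth at least $\gamma$. It is obtained by mixing a test lottery with $y^\circ$. Otherwise let $x^*(c,\theta)=y^\circ$.
\item For each agent $k$, choose \emph{dictator lotteries} $y_k(t)$ of depth at least $\gamma$ such that
\begin{equation}\label{eq:dict}
(t-t')\cdot(y_k(t)-y_k(t'))>0\qquad\text{whenever }t\neq t'.
\end{equation}
To obtain them, view $t$ as a vector in $\mathbb R^B$, subtract its mean, and add a fixed small positive multiple of the result to $y^\circ$.
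\end{itemize}
Finally, let $\varepsilon\in(0,1)$ be small and put $\eta_k=k\gamma\varepsilon^2/I$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$.

\subsubsection{Outcome Function}

A \emph{committee} is a set $S$ of four agents that contains agent $I$. We define a lottery $h_S(m)\in Y$ for each $m\in\Theta^S$. If all four reports lie in a cell $C$, then $h_S(m)=\ell(C)$.

Otherwise, we examine the members in increasing order until one of them decides the lottery. When member $k$ is examined, let $t=m_{k,k}$, and call the list $J$ of the other three reports his \emph{context}. For $k<I$, the context has \emph{reference} $r$ if either
\begin{itemize}
\item all three entries of $J$ have $k$-type $r$, or
\item $J$ is discordant and two of its entries lie in the same cell and both have $k$-type $r$.
\end{itemize}
A context has at most one reference. Let $\bar\ell(J)=\ell(C)$ if at least two entries of $J$ lie in the cell $C$, and $\bar\ell(J)=y^\circ$ if there is no such cell.

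For a member $k<I$, apply the first of the following rules that fits.
\begin{enumerate}
\item[(1)] If $J$ has a reference and it equals $t$, then $k$ \emph{passes} and the next member is examined.
\item[(2)] If $J$ lies in a cell $C$, the lottery is $(1-\varepsilon)\ell(C)+\varepsilon x_C(t,r)$ when $J$ has reference $r$, and $\ell(C)$ when it has none.
\item[(3)] If $J$ has no reference, the lottery is $(1-\varepsilon)\bar\ell(J)+\varepsilon y_k(t)$.
\item[(4)] Otherwise $J$ is discordant and has a reference $r\neq t$. If every member before $k$ reports a state in the cell of $m_I$, the lottery is $\pi(t,r)$. If not, it is $(1-\eta_k)\pi(t,r)+\eta_ky^\circ$.
\end{enumerate}
If member $I$ is reached, he decides.
\begin{enumerate}
\item[(5)] If $J$ lies in a cell $C$, the lottery is $(1-\varepsilon^2)\ell(C)+\varepsilon^2x^*(c,m_I)$, where $c$ is the first entry of $J$.
\item[(6)] Otherwise, the lottery is $(1-\varepsilon)\bar\ell(J)+\varepsilon y_I(t)$.
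\end{enumerate}

For $m\in\Theta^I$, let $p(m)$ be the average of $h_S(m_S)$ over all committees. The allocation $g(m)$ consists of $p(m)$ and, for each agent $i$, the transfer that $f(m_{i+1})$ gives him, with indices modulo $I$. This transfer does not depend on $m_i$, so it does not enter $R_\theta$. If all reports lie in a cell $C$, then $g(m)=f(C)$.

\subsubsection{Transfer Rule}

Write $z=(z_0,z_1,\dots,z_I)=(\theta,m)$, so that the true state occupies position $0$. Let $\mathcal T$ be the vector space of functions of the form
\[
z\ \longmapsto\ \sum_i\left[\phi_i(\theta,m_{-i})-\phi_i(m)\right],
\]
where each $\phi_i:\Theta^I\to\mathbb R$ vanishes on concordant profiles. Our weights will be positive and independent of the state. Setting $\tau_i=\phi_i/\lambda_i$ therefore adds any chosen element of $\mathcal T$ to $R_\theta(m)$, and creates no transfers at concordant profiles.

A \emph{placement} is an ordered list $P$ of five distinct positions in $\{0,\dots,I\}$, and $z_P$ is the corresponding list of states.

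\begin{lemma}\label{lem:sym}
Let $I\geq6$, and let $F:\Theta^5\to\mathbb R$ vanish on concordant lists. For any placements $P$ and $P'$, the function $z\mapsto F(z_{P'})-F(z_P)$ belongs to $\mathcal T$.
\end{lemma}

\begin{proof}
Suppose that $P$ does not use $0$ and that $P'$ is obtained from $P$ by replacing $i$ with $0$. Take $\phi_i(m)=F(m_P)$ and set the other functions to zero. This proves the lemma for such a move, and hence for its reverse.

These moves connect all placements. One move vacates position $0$. Once it is vacant, two moves carry any entry to any vacant position in $\{1,\dots,I\}$. Since $I\geq6$, there is always such a position, so the five entries can be rearranged at will. Summing along a sequence of moves gives the result.
\end{proof}

The particular element of $\mathcal T$ that we use is given in \eqref{eq:final} below.

\subsection{Proof of Implementation}

Fix a committee $S$ and a member $k$, and write $h=h_S$. Let $h(a,J)$ be the lottery when $k$ reports $a$ and the other members report $J$. For a list $u$ of five states, define
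\begin{equation}\label{eq:Phi}
\Phi_{k,S}(u)=\sum_{\{a,b\}}\ \sum_J\ (a_k-b_k)\cdot\left[h(a,J)-h(b,J)\right].
\end{equation}
The first sum runs over the ten pairs of entries of $u$. The second runs over the six assignments of the remaining entries to $S\setminus\{k\}$. Entries are distinguished by their places in $u$, even when they are equal as states. We call each summand a \emph{term} with context $J$.

The argument has three steps.
\begin{enumerate}
\item We record three properties of the committee rule (Claims~\ref{cl:depth}--\ref{cl:near}).
\item To each discordant $u$ we attach an agent $k(u)$. We show that \eqref{eq:Phi} is zero for all earlier agents and positive for $k(u)$ (Claims~\ref{cl:zero} and~\ref{cl:pos}).
\item We choose rapidly decreasing weights and apply Lemma~\ref{lem:sym}.
\end{enumerate}

\begin{claim}\label{cl:depth}
Suppose that all members up to and including $k<I$ pass at $m$, and that one of them reports outside the cell of $m_I$. Then $\operatorname{depth}(h(m))>\eta_k$.
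\end{claim}

\begin{proof}
The lottery is decided by a member $l>k$. If $l<I$, his context is discordant, so rule (3) or the second case of rule (4) applies. The depth is then at least $\gamma\varepsilon$ or $\eta_l$, respectively. If $l=I$, it is at least $\gamma\varepsilon^2$. Each of these numbers exceeds $\eta_k$.
\end{proof}

\begin{claim}\label{cl:mono}
Let $J$ be a discordant context for $k$, let $a_k\neq b_k$, and suppose that all members before $k$ pass at both $(a,J)$ and $(b,J)$. Then
\[
(a_k-b_k)\cdot\left[h(a,J)-h(b,J)\right]\geq0 .
\]
The inequality is strict if $k=I$, if $J$ has no reference, or if $b_k$ is the reference and $b$ lies outside the cell of $m_I$.
\end{claim}

\begin{proof}
If $k=I$ or $J$ has no reference, use \eqref{eq:dict}. Otherwise let $r$ be the reference and write the expression as
\begin{equation}\label{eq:split}
(a_k-r)\cdot\left[h(a,J)-h(b,J)\right]+(b_k-r)\cdot\left[h(b,J)-h(a,J)\right].
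\end{equation}
If neither type is $r$, the same case of rule (4) applies to both reports. Both summands are then nonnegative by the definition of $\pi$.

Suppose that $b_k=r$, so that only the first summand remains. In the first case of rule (4), $h(a,J)$ maximizes $a_k-r$, so the summand is nonnegative. It is positive when $b$ lies outside the cell of $m_I$, by Claim~\ref{cl:depth} and \eqref{eq:depth}. In the second case of rule (4), Claim~\ref{cl:depth} always applies to $(b,J)$, and \eqref{eq:depth} makes the summand positive. The case $a_k=r$ is symmetric.
\end{proof}

\begin{claim}\label{cl:near}
Let member $i$ report a state outside a cell $C$, and fix three states in $C$. For at least four of the six ways of assigning these to the other members, the lottery is $\ell(C)+O(\varepsilon)$.
\end{claim}

\begin{proof}
Every context has at least two entries in $C$. So every deciding rule except (4) gives $\ell(C)+O(\varepsilon)$.

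A member $l\notin\{i,I\}$ passes exactly when the three states in $C$ have the same $l$-type. If $i<I$, member $i$ passes exactly when all four reports have the same $i$-type. The deciding member $l$ is therefore the same for all six assignments. Rule (4) applies only if $l\notin\{i,I\}$ and the two states from $C$ in his context share an $l$-type different from the one he reports. This determines which of the three states he reports, so it happens for at most two assignments.
\end{proof}

A discordant list $u$ of five states is \emph{lone} if four of its entries lie in one cell $C$. We call these four the \emph{bulk}, and the fifth entry $d$ the \emph{dissent}. Any other discordant list is \emph{split}. At most one triple of entries of a split list is concordant, because any two triples overlap. Define $k(u)$ as follows.
\begin{itemize}
\item If $u$ is split, $k(u)$ is the first $k$ for which its entries do not all have the same $k$-type.
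\item If $u$ is lone, $k(u)$ is the first $k<I$ for which either the bulk has more than one $k$-type, or it has a single $k$-type $r$ and $G_C(d_k,r)>0$. If there is no such $k$, then $k(u)=I$.
\end{itemize}

\begin{claim}\label{cl:zero}
Let $u$ be discordant, and assign four of its entries to $S$ so as to form a discordant profile. Then all members before $k(u)$ pass, with one exception. If $u$ is lone and its dissent is assigned to a member $j<k(u)$ for whom $d_j$ differs from the $j$-type of the bulk, then the lottery is $\ell(C)$. Moreover, $\Phi_{j,S}(u)=0$ for every member $j<k(u)$.
\end{claim}

\begin{proof}
Let $j<k(u)$. If $u$ is split, all its entries have the same $j$-type, and both assertions follow.

If $u$ is lone, the profile contains the dissent, and the bulk has a single $j$-type $r$ with $G_C(d_j,r)=0$. The context of $j$ has reference $r$. So $j$ passes unless he reports $d$ and $d_j\neq r$, in which case rule (2) gives $\ell(C)$. A pair of entries with different $j$-types consists of $d$ and a bulk entry. Both lotteries in its terms equal $\ell(C)$, so $\Phi_{j,S}(u)=0$.
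\end{proof}

\begin{claim}\label{cl:pos}
If $\varepsilon$ is small enough, then $\Phi_{k(u),S}(u)>0$ for every discordant $u$ and every committee $S$ containing $k(u)$.
\end{claim}

\begin{proof}
There are finitely many $u$ and $S$, so we may fix them. Let $k=k(u)$. Every term with a discordant context is nonnegative. Indeed, by Claim~\ref{cl:zero}, either both its lotteries equal $\ell(C)$, or all earlier members pass at both profiles and Claim~\ref{cl:mono} applies. The earlier members always pass if $u$ is split or the dissent is assigned to agent $I$.

\medskip\noindent\emph{Case 1: $k=I$ and $u$ is split.} At least four pairs have different $I$-types, and at most one pair has a concordant complement. By rule (6) and \eqref{eq:dict}, some term is a positive constant times $\varepsilon$. By rule (5), terms with concordant contexts are $O(\varepsilon^2)$. The sum is positive for small $\varepsilon$.

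\medskip\noindent\emph{Case 2: $k=I$ and $u$ is lone.} The bulk lies in a single $I$-line $L$ of $C$, and no agent $j<I$ can challenge $L$ at $d$. By line monotonicity, agent $I$ can. A term with a concordant context has a pair $\{d,c\}$ with $c\in L$. It equals $\varepsilon^2(d_I-c_I)\cdot(x^*-\ell(C))$, where $x^*$ is a test lottery for $L$. These terms are positive.

\medskip\noindent\emph{Case 3: $k<I$, $u$ is lone, and the bulk has a single $k$-type $r$.} Only pairs containing $d$ contribute. By rule (2), each of their terms equals $\varepsilon G_C(d_k,r)>0$.

\medskip
In the remaining cases $k<I$, and no four entries share both a cell and a $k$-type. So at most one triple $c^1,c^2,c^3$ of entries shares a cell $C$ and a $k$-type $r$. If there is such a triple, let $a$ and $b$ be the other two entries. By rule (2), a term with any other concordant context is zero. Thus only the six terms of the pair $\{a,b\}$ can be negative.

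\medskip\noindent\emph{Case 4: the triple exists and, possibly after exchanging $a$ and $b$, we have $G:=G_C(a_k,r)>0$ and $b\notin C$.} In the six terms of $\{a,b\}$, we have $h(a,J)=\ell(C)+O(\varepsilon)$ because $a_k\neq r$. If $b_k\neq r$, the same holds for $h(b,J)$, and these terms are $O(\varepsilon)$. If $b_k=r$, each of them equals
\[
(a_k-r)\cdot\left[\ell(C)-h(b,J)\right]+O(\varepsilon)\ \geq\ -G-O(\varepsilon),
\]
and at least four of them are $O(\varepsilon)$ by Claim~\ref{cl:near}. In either case their sum is at least $-2G-O(\varepsilon)$.

Now take the six terms whose pair is $\{a,c^n\}$ for some $n$ and whose context assigns $b$ to agent $I$. These contexts are discordant and have reference $r$. The earlier members pass, since $b$ is the dissent if $u$ is lone. By rule (4), $h(a,J)=\pi(a_k,r)+O(\varepsilon)$. By Claim~\ref{cl:near}, $h(c^n,J)=\ell(C)+O(\varepsilon)$ in at least four of these terms, and each such term is $G+O(\varepsilon)$. Hence $\Phi_{k,S}(u)\geq2G-O(\varepsilon)>0$.

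\medskip\noindent\emph{Case 5: none of the above.} We first show that no term is negative. Suppose that the triple exists, and write the terms of $\{a,b\}$ as in \eqref{eq:split}. If $G_C(a_k,r)=G_C(b_k,r)=0$, each of the two reports either has $k$-type $r$, or yields $\ell(C)$, which maximizes the difference between its $k$-type and $r$. Both summands are then nonnegative. Suppose instead that $G_C(a_k,r)>0$. Since Case 4 fails, $b\in C$. Then $a\notin C$, and so $G_C(b_k,r)=0$, again because Case 4 fails. The first summand in \eqref{eq:split} equals $\varepsilon G_C(a_k,r)$. The second is nonnegative, because $h(b,J)=\ell(C)$ maximizes $b_k-r$.

It remains to find one positive term. Call a pair \emph{covering} if its two $k$-types differ and include every $k$-type that occurs more than once in $u$. There is a covering pair with a discordant complement:
\begin{itemize}
\item If $u$ is split, the multiplicities of its $k$-types are $(4,1)$, $(3,2)$, $(3,1,1)$, $(2,2,1)$, $(2,1,1,1)$ or $(1,1,1,1,1)$. In each case there are at least four covering pairs, and at most one has a concordant complement.
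\item If $u$ is lone, the bulk has at least two $k$-types. It also contains each of the at most two repeated types. So it contains a covering pair, whose complement is discordant.
\end{itemize}
Fix such a pair, and assign the dissent to agent $I$ if $u$ is lone. If the complement has no reference, the term is positive by Claim~\ref{cl:mono}. If it has a reference, that type is repeated in $u$, so it is the $k$-type of an entry $e$ of the pair. Assign to agent $I$ an entry of the complement outside the cell of $e$. In the lone case the dissent is such an entry. The term is again positive by Claim~\ref{cl:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
Fix $\varepsilon$ as in Claim~\ref{cl:pos}. Put $\lambda_k=\delta^k$ and
\[
\Psi(u)=\sum_k\lambda_k\sum_{S\ni k}\Phi_{k,S}(u).
\]
This function is symmetric and vanishes on concordant lists. Every agent belongs to some committee. So, by Claims~\ref{cl:zero} and~\ref{cl:pos}, we can fix $\delta>0$ so small that $\Psi(u)>0$ for every discordant $u$.

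Before the transfers $\tau_i$ are added, $R_\theta(m)$ is the average over committees $S$ of
\[
F_S(\theta,m_S)=\sum_{k\in S}\lambda_k\,\theta_k\cdot\left[h_S(\theta,m_{S\setminus\{k\}})-h_S(m_S)\right].
\]
Each $F_S$ is a function of five states which vanishes on concordant lists. Its sum over the $120$ orderings of a list $u$ is $\sum_{k\in S}\lambda_k\Phi_{k,S}(u)$. By Lemma~\ref{lem:sym}, replacing $F_S(\theta,m_S)$ with the average of $F_S(z_P)$ over all placements $P$ amounts to adding an element of $\mathcal T$. Choose the transfers that do this for all $S$. Then, for a constant $\kappa>0$,
\begin{equation}\label{eq:final}
R_\theta(m)=\kappa\sum_{Q\subseteq\{0,\dots,I\},\ |Q|=5}\Psi(z_Q).
\end{equation}
This is nonnegative, and it is positive unless all reports lie in the cell of $\theta$. In that case $g(m)=f(\theta)$ and every $\tau_i(m)$ is zero. So \eqref{eq:cert} holds, and Theorem~\ref{thm:rev} applies.
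\end{proof}

\begin{remark}
Let $m^1,\dots,m^n$ be any sequence of play at $\theta$. Then $\sum_tR_\theta(m^t)\leq\sum_i\lambda_i\mathrm{Reg}_i^n$. Since there are finitely many profiles, there is a constant $D$, depending only on the environment and the mechanism, such that
\[
\#\{t\leq n:m^t\text{ is wrong}\}\ \leq\ D\sum_i\max\{\mathrm{Reg}_i^n,0\}.
\]
If each agent uses any rule with expected positive regret $O(\sqrt n)$, such as unconditional regret matching, the expected number of wrong periods is $O(\sqrt n)$. The agents need not know one another's preferences. We make no claim that $D$ or the transfers at wrong profiles are small.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

For necessity, take the direct mechanism of Theorem~\ref{thm:rev}. If no agent can challenge $c$ at $\theta$, the unanimous report $c$ remains a Nash equilibrium at $\theta$, so $f(\theta)=f(c)$. For sufficiency, let $f$ be Maskin monotonic. We verify line monotonicity.

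\medskip\noindent(a) Let $j$ have one-dimensional types. Join $c$ and $c'$ by an edge if no agent can challenge $c$ at $c'$, and take the connected components as cells. Then $f$ is constant on cells. Let $L$ be a $j$-line of a cell $C$, and let $\theta\notin C$. Every $c\in L$ can be challenged at $\theta$. An agent $i\neq j$ who can challenge one element of $L$ can challenge $L$. So suppose that $j$ can challenge each $c\in L$.

If $w\cdot\ell(C)$ lies strictly between $\inf w$ and $\sup w$, then $j$ can challenge any $c\in C$ at any state with a different $j$-type. Adjacent states of $C$ then have the same $j$-type, so $L$ is a singleton. If $w\cdot\ell(C)=\sup w$, then \eqref{eq:test} forces $\omega(\theta_j)<\omega(c_j)$ for all $c\in L$, and any lottery $p$ with $w\cdot p<\sup w$ is a test lottery for $L$. The case $w\cdot\ell(C)=\inf w$ is symmetric.

\medskip\noindent(b) If the type of $j$ is determined by the others, take the level sets of $f$ as cells. All $j$-lines are singletons, so line monotonicity follows.

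That such an agent exists when $I\geq|\Theta|$ is the argument of \citet{Bondy}. Otherwise, for each $j$, join one pair of states that differ only in coordinate $j$. These $I$ distinct edges on at most $I$ vertices contain a cycle. Some coordinate changes exactly once around this cycle, which is impossible. \qed

\subsection{Related Literature}

The closest work is \citet{BCS}, from which we take the environment and the question. In this environment, \citet{CKSX22} show that an SCF is implementable in mixed Nash equilibrium by a finite mechanism if and only if it is Maskin monotonic. \citet{CKSX21} show that it is implementable in rationalizable strategies by a finite mechanism if and only if it satisfies Maskin monotonicity*. We use these three characterizations only to compare solution concepts. Our mechanism borrows challenges from \citet{Maskin} and \citet{CKSX22}, dictator lotteries from \citet{AM}, and partitions from \citet{BMT}.

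Coarse correlated equilibrium is due to \citet{MV}, and regret matching in its conditional and unconditional forms to \citet{HMC}. Linear programming duality is a standard tool for correlated and coarse correlated equilibria \citep{HS,Myerson,NR}. For a single game, \citet{SW} characterize the existence of a unique CCE which is pure by a weighted inequality of the same form as \eqref{eq:cert}. \citet{AB} study uniqueness of Bayesian CCE in auctions. The duality step in Theorem~\ref{thm:rev} is thus known. What we add is to use the dual solutions of different states as the messages of one mechanism. The product weights in Section~\ref{sec:veto} are in the spirit of the existence proof of \citet{HS}.

\citet{Cabrales} and \citet{CS} study implementation under better-response and best-response dynamics. \citet{HM} design contractive mechanisms for Lindahl and Walrasian allocations. \citet{CHJ} study a principal who faces a single no-regret agent.

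\section{Impossibility: A Veto Rule}\label{sec:veto}

\subsection{Environment}

Fix $I\geq2$ and let $A=\{0,1,2\}$. Alternative $0$ is the status quo, and $\delta_0$ is the lottery that selects it for sure. Every type gives the status quo utility zero, so a type is the pair of utilities of alternatives $1$ and $2$. Inequalities between such pairs are coordinatewise. With $N_n=10^{n+1}$, each agent's possible types are
\[
o=(1,1),\qquad\alpha=(5,-1),\qquad\beta=(-1,5),\qquad s^n=-(N_n,N_n+1)\quad(0\leq n\leq I+1).
\]
The state space is the full product. Only type $o$ ranks the status quo last. Call a state \emph{quiet} if no agent has type $o$. The SCF selects $\delta_0$ at quiet states, and the fair lottery over alternatives $1$ and $2$ at all other states. It makes no transfers.

\subsection{Test Allocations}

This SCF is Maskin monotonic. Let $c$ be quiet and let $\theta_j=o$. The vector $o-c_j$ has a positive coordinate, so $j$ can challenge $c$ at $\theta$. The two coordinates of $c_j-o$ are unequal, so one of the alternatives $1$ and $2$ gives this difference a higher value than the fair lottery does. Hence $j$ can also challenge $\theta$ at $c$.

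The difficulty is that type $o$ must use alternative $2$ against $\alpha$ and alternative $1$ against $\beta$. Since $o\leq(\alpha+\beta)/2$, no lottery serves against both.

\subsection{Proof of Theorem~\ref{thm:no}}

Suppose that some finite mechanism selects the right lottery throughout the support of every CCE. By Theorem~\ref{thm:rev}, there are a direct mechanism, in which truth-telling is a Nash equilibrium, and weights such that
\begin{equation}\label{eq:cert2}
R_\theta(m)\geq0,\quad\text{with strict inequality if }p(m)\neq\ell(\theta).
\end{equation}
Let $\theta^j$ be the state in which $j$ has type $o$ and everyone else has type $s^{I+1}$. We find an agent $j$ who has the smallest weight at two suitable states. We show that the mechanism must select the status quo even when the reports disagree on whether $j$ has type $\alpha$ or $\beta$. We then construct a distribution over such reports against which nobody gains by reporting the truth at $\theta^j$.

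\begin{claim}\label{cl:weights}
If $c$ is quiet, then $\lambda_j^c>0$ for every $j$.
\end{claim}

\begin{proof}
Let $m$ be the unanimous report $c$, and suppose that $\lambda_j^c=0$. Then $R_c(m_j',m_{-j})=0$, so $p(m_j',m_{-j})=\delta_0$ for every $m_j'$. The profile $m$ is a Nash equilibrium at $c$, and it remains one at $\theta^j$. Indeed, agent $j$ cannot change the lottery, and deviations by any $i\neq j$ become weakly less attractive because $s^{I+1}\leq c_i$. So $R_{\theta^j}(m)\leq0$, contradicting \eqref{eq:cert2}.
\end{proof}

\begin{claim}\label{cl:prop}
Let $d$ be quiet, and let $K$ be a set of quiet states not containing $d$. For $m\in(K\cup\{d\})^I$, put $E(m)=\{i:m_i\neq d\}$. Suppose that, for some $n_0\geq0$,
\begin{enumerate}
\item[(i)] $p(m)=\delta_0$ whenever $|E(m)|\leq n_0$, and
\item[(ii)] $\sum_{i\in E(m)}\lambda_i^d(m_{i,i}-d_i)\leq(0,0)$ whenever $|E(m)|>n_0$.
\end{enumerate}
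Then $p(m)=\delta_0$ for all $m\in(K\cup\{d\})^I$. Condition (i) always holds for $n_0=0$.
\end{claim}

\begin{proof}
The last sentence follows from $R_d(d,\dots,d)=0$. Let $L_n$ be the set of profiles with $|E(m)|=n$. Suppose that $n\geq n_0$ and that $p=\delta_0$ on $L_n$. Put $W(m)=\prod_i\lambda_i^{m_i}$, which is positive by Claim~\ref{cl:weights}, and consider
\[
Z=\sum_{m\in L_n}W(m)\sum_{a\in K}R_a(m)+\sum_{m'\in L_{n+1}}W(m')R_d(m').
\]
Expand each $R$ into its $I$ summands. If $m'=(a,m_{-i})$, then $W(m)\lambda_i^a=W(m')\lambda_i^{m_i}$. So a switch by $i$ from $m$ to $m'$ and the reverse switch carry the same coefficient.

If $m\in L_n$ and $m_i,a\in K$, both profiles lie in $L_n$ and yield $\delta_0$. The two summands then involve only transfers, and they cancel. If $m\in L_n$ and $m_i=d$, then $m'\in L_{n+1}$, and the two summands add up to $W(m')\lambda_i^d$ times
\[
\left[U_i^a(m')-U_i^a(m)\right]+\left[U_i^d(m)-U_i^d(m')\right]=(a_i-d_i)\cdot p(m').
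\]
This accounts for all nonzero summands. By (ii),
\[
Z=\sum_{m'\in L_{n+1}}W(m')\Big[\sum_{i\in E(m')}\lambda_i^d(m'_{i,i}-d_i)\Big]\cdot p(m')\leq0 .
\]
Every $R$ in the definition of $Z$ is nonnegative. Hence $R_d(m')=0$, and so $p(m')=\delta_0$, for all $m'\in L_{n+1}$. The claim follows by induction.
\end{proof}

At each of the $I+1$ states $(s^n,\dots,s^n)$ with $0\leq n\leq I$, pick an agent of smallest weight. Some agent $j$ is picked twice, say at
\[
d=(s^u,\dots,s^u)\qquad\text{and}\qquad a=(s^v,\dots,s^v),\qquad u<v\leq I .
\]
Let $a^\alpha$ and $d^\alpha$ be obtained from $a$ and $d$ by changing the type of $j$ to $\alpha$, and define $a^\beta$ and $d^\beta$ likewise. Put $K=\{a,a^\alpha,a^\beta\}$.

\begin{claim}\label{cl:face}
For every $m\in K^I$, we have $p(m)=\delta_0$.
\end{claim}

\begin{proof}
Each agent's type at $d$, $a$ and $a^\alpha$ is at most his type at $d^\alpha$. Claim~\ref{cl:prop}, with base state $d^\alpha$ and $n_0=0$, gives $p=\delta_0$ on $\{d,a,a^\alpha\}^I$. The same holds with $\beta$ in place of $\alpha$. Thus condition (i) holds for $d$ and $K$ with $n_0=1$.

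If $|E(m)|\geq2$, then $E(m)$ contains an agent $i\neq j$. Each coordinate of $m_{i,i}-d_i$ equals $N_u-N_v\leq-9N_u$. Each coordinate of $m_{j,j}-d_j$ is at most $N_u+6\leq9N_u$. Since $\lambda_j^d\leq\lambda_i^d$, condition (ii) holds, and Claim~\ref{cl:prop} applies.
\end{proof}

Write $N=N_v$ and $\rho=1/(N+3)$. Let $q_j$ be the distribution on $K$ with $q_j(a)=\rho$ and $q_j(a^\alpha)=q_j(a^\beta)=(1-\rho)/2$. For $e\in K$ and each agent $i$, define
\[
\nu(e)=\frac{q_j(e)}{\lambda_j^e},\qquad\Lambda_i=\sum_{e\in K}\nu(e)\lambda_i^e,\qquad q_i(e)=\frac{\nu(e)\lambda_i^e}{\Lambda_i},\qquad\bar e_i=\sum_{e\in K}q_i(e)\,e_i .
\]
We have $\Lambda_j=1$, so this agrees with the definition of $q_j$. Since $j$ has the smallest weight at $a$, we have $\Lambda_i\geq\nu(a)\lambda_j^a=\rho$ for all $i$. Also, $\bar e_i=s^v$ for $i\neq j$, and
\begin{equation}\label{eq:mean}
\bar e_j=(1-\rho)(2,2)-\rho(N,N+1)\geq(1,1)=o .
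\end{equation}
From now on, $\theta=\theta^j$, and the reports $m_i$ are drawn independently from the distributions $q_i$.

\begin{claim}\label{cl:nogain}
For every agent $i$, we have $\mathbb E\left[U_i^\theta(\theta,m_{-i})-U_i^\theta(m)\right]\leq0$.
\end{claim}

\begin{proof}
Let $m'=(\theta,m_{-i})$. By \eqref{eq:cert2}, the expectation is at most
\begin{align*}
H_i&=\mathbb E\left[U_i^\theta(m')-U_i^\theta(m)\right]+\frac1{\Lambda_i}\sum_{e\in K}\nu(e)\,\mathbb E R_e(m')\\
&=\mathbb E\left[U_i^\theta(m')-U_i^\theta(m)\right]+\sum_k\frac{\Lambda_k}{\Lambda_i}\sum_{e\in K}q_k(e)\,\mathbb E\left[U_k^e(e,m'_{-k})-U_k^e(m')\right].
\end{align*}
When $e$ is drawn from $q_i$, the profile $(e,m'_{-i})$ is distributed as $m$, and it yields $\delta_0$ by Claim~\ref{cl:face}. So the transfers in the summand $k=i$ cancel those in the first expectation. For $k\neq i$ and $e$ drawn from $q_k$, the profile $(e,m'_{-k})$ is distributed as $m'$, so the transfers to $k$ cancel as well. What remains is
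\[
H_i=\mathbb E\bigg[\Big(\theta_i-\bar e_i+\sum_{k\neq i}\frac{\Lambda_k}{\Lambda_i}(m_{k,k}-\bar e_k)\Big)\cdot p(m')\bigg].
\]
The states in $K$ differ only in coordinate $j$, so $m_{k,k}=\bar e_k$ for every $k\neq j$.

If $i=j$, the vector in parentheses is $o-\bar e_j$, which is nonpositive by \eqref{eq:mean}. If $i\neq j$, each coordinate of $\theta_i-\bar e_i=s^{I+1}-s^v$ is at most $-9N$. Each coordinate of $m_{j,j}-\bar e_j$ is at most $4$, and $\Lambda_j/\Lambda_i\leq N+3$. Each coordinate of the vector is then at most $-9N+4(N+3)<0$. In both cases $H_i\leq0$.
\end{proof}

Claim~\ref{cl:nogain} gives $\mathbb E R_\theta(m)\leq0$. But by Claim~\ref{cl:face}, every profile in $K^I$ yields $\delta_0\neq\ell(\theta)$, so \eqref{eq:cert2} gives $\mathbb E R_\theta(m)>0$. This contradiction proves Theorem~\ref{thm:no}. \qed

\subsection{Comparisons with Other Solution Concepts}

Every correlated equilibrium is a CCE. The veto rule is Maskin monotonic, so it is implementable in correlated equilibrium by \citet{BCS}. Implementation in CCE is therefore strictly more demanding for every $I\geq2$. For $I\geq6$, Corollary~\ref{cor} shows that three alternatives is the smallest number for which this can happen.

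For $I\geq6$, Theorem~\ref{thm:yes} shows that every SCF which is rationalizably implementable by a finite mechanism is implementable in CCE. The converse fails. Restrict the veto rule to the states in which agent $I$ has one of the types $s^n$. These types are one-dimensional, so the restricted rule is implementable in CCE. It violates Maskin monotonicity*. To see this, let $c=(s^0,\dots,s^0)$, and obtain $c^\alpha$, $c^\beta$ and $c^o$ by changing the type of agent $1$. Nobody can challenge $c^\alpha$ or $c^\beta$ at $c$, so these three states must share a cell. This cell excludes $c^o$. At $c^o$, the agents other than $1$ cannot challenge it because their types are unchanged, and agent $1$ cannot because $o\leq(\alpha+\beta)/2$. This establishes the chain of inclusions stated in the Introduction.

Theorem~\ref{thm:no} concerns an exact guarantee over all no-regret play. It does not say that a particular algorithm fails, or that approximate implementation is impossible. Two questions also remain open. We do not know whether the bound $I\geq6$ in Theorem~\ref{thm:yes} can be lowered. Outside the environments of Corollary~\ref{cor}, our only necessary and sufficient condition is the finite system of inequalities in Theorem~\ref{thm:rev}, and we do not claim that line monotonicity is necessary.

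\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Suppose that \eqref{eq:cert} holds. Under any CCE at $\theta$, the expectation of $R_\theta$ is nonpositive. So $R_\theta$ vanishes on the support, and every profile in the support is correct.

Conversely, let a finite mechanism implement $f$ in CCE. Fix $\theta$, and let $V_\theta$ be the set of profiles that are wrong at $\theta$. The CCE inequalities are homogeneous in $\sigma$, and no nonnegative solution puts positive mass on $V_\theta$. By Farkas' lemma, there are numbers $\mu_i(m_i')\geq0$ such that
\[
\sum_i\sum_{m_i'}\mu_i(m_i')\left[U_i^\theta(m_i',m_{-i})-U_i^\theta(m)\right]\ \geq\ \mathbf 1[m\in V_\theta]\qquad\text{for all }m .
\]
Put $\lambda_i^\theta=\sum_{m_i'}\mu_i(m_i')$. If $\lambda_i^\theta>0$, define the mixed strategy $\sigma_i^\theta=\mu_i/\lambda_i^\theta$. Hold these strategies fixed, and let the strategies $\sigma_i^\theta$ of the agents with zero weight form a mixed Nash equilibrium of the remaining finite game. Taking expectations, every profile $\sigma$ of independent mixed strategies satisfies
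\begin{equation}\label{eq:mixed}
\sum_i\lambda_i^\theta\left[U_i^\theta(\sigma_i^\theta,\sigma_{-i})-U_i^\theta(\sigma)\right]\ \geq\ \sigma(V_\theta).
\end{equation}
Setting $\sigma=(m_i,\sigma_{-i}^\theta)$ shows that each agent with positive weight is also best responding at $\sigma^\theta$. So $\sigma^\theta$ is a Nash equilibrium at $\theta$.

Do this for every state, and define a direct mechanism as follows. At the reports $(c^1,\dots,c^I)\in\Theta^I$, the allocation and the transfers are the expectations of $g$ and $\tau$ under the independent strategies $(\sigma_1^{c^1},\dots,\sigma_I^{c^I})$. Payoffs equal the expected payoffs in the original mechanism, so unanimous truth-telling is a Nash equilibrium in every state. By \eqref{eq:mixed}, $R_\theta(c^1,\dots,c^I)$ is at least the probability of $V_\theta$ under these strategies. If this probability is zero, the reports are correct at $\theta$ in the direct mechanism. This proves \eqref{eq:cert}.
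\end{proof}

\end{document}
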